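# Uniformly valid two-sample inference for sparse functional data: the cost of heterogeneous covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for the equality of two mean functions that keep their level uniformly over a class of distributions, a problem raised by Zhang, Sang and Qin (2023). We take the curves and the measurement errors to be Gaussian, and the ratio of the two densities of observation times to lie in $[1/L,L]$ for some $L>1$. The null hypothesis requires smooth sample paths but does not bound their Sobolev norms. In this model the homogeneous covariance assumption cannot be removed for free. If the covariances are equal under the null, a test with guaranteed finite-sample level is consistent against every fixed alternative. If they may differ by any fixed amount, there are fixed alternatives against which no valid test has power above its level, at any sample size. When the permitted difference tends to zero and the sample sizes are comparable, we find the minimax separation over bounded classes of alternatives, including its constant. For equal covariances it has order $(\log n)^{-1/2}$. For unrestricted covariances and alternatives with a common design density, our upper and lower thresholds differ by at most the factor $L$. They coincide when the variance bounds of the two groups differ by a factor of at least $L^2$.

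## 1 Introduction

In sparse functional data, each subject contributes a few noisy measurements at random times. A single curve cannot be reconstructed from them, so mean functions are estimated by pooling subjects (Yao, Müller and Wang, 2005; Cai and Yuan, 2011). For comparing two groups, Pomann, Staicu and Ghosh (2016) and Wang (2021) project the data onto common principal components. Zhang, Sang and Qin (2023) propose a smoothing spline test whose main feature is that the covariance functions may differ. Their model also gives each group its own error variance and its own density of observation times. Patilea and Saidi (2026) and Mostafaiy and Dawood (2026) study optimal tests for mean functions over smoothness classes.

Zhang, Sang and Qin note that their guarantees concern one distribution at a time. They ask which restrictions would allow the type I error to be controlled uniformly. Some restriction on the tails is needed (Bahadur and Savage, 1956), and we work with Gaussian data. If bounds on the Sobolev norms, the variances and the design densities are all known, rates of estimation already give tests with polynomial separation. The case of interest is therefore that of a null hypothesis which assumes smoothness without quantifying it.

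Existing results suggest that this case is hopeless. With unequal designs we are comparing two conditional distributions. Without further assumptions, valid tests for such problems have no power (Shah and Peters, 2020; Lee, Cha and Kim, 2024), and Robins and Ritov (1997) give a related impossibility result under a bounded selection ratio. These results do not cover Gaussian responses with a prescribed bound on the design ratio. The closest positive result concerns missing data. Ma et al. (2024) show that a Gaussian mean can be estimated at the rate $(\log n)^{-1/2}$ under selection with a bounded likelihood ratio. Their bounds match up to constants, and their base distribution is Gaussian. Under our null, the corresponding base distribution is an arbitrary normal mixture, observed through two unknown error variances.

We show that the answer depends on the homogeneous covariance assumption. Suppose that under the null the design ratio lies in $[1/L,L]$ and the covariance functions differ by at most $\eta$.

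1. If $\eta=\eta_n\to0$ and both sample sizes are of order $n$, the minimax separation over a bounded class of alternatives is asymptotic to
$$\min_{0<\theta\le (2\log n/\kappa)^{1/2}}\left(\frac{\log L}{\theta}+\frac{\eta_n\theta}{2}\right).$$
Here $\kappa$ is an explicit function of the variance bounds of the two groups. Heterogeneity is thus asymptotically free precisely when $\eta_n=o(1/\log n)$.

2. If $\eta>0$ is fixed, small mean differences can never be detected by a valid test. This holds even for alternatives with uniform designs and equal covariances. For alternatives with a common design, the minimax threshold is exact when $\eta$ and the ratio of the variance bounds are large enough. It then involves the same constant as the bound of Dorn and Guo (2023) in the sensitivity model of Tan (2006), although our model has no unobserved confounder.

The proofs use three known devices. The first is a mixture over randomly labelled small cells, as in Robins and Ritov (1997). The second is the Skorokhod embedding of Bass (1983), in the bounded-time form studied by Ankirchner and Strack (2011). The third is the Hermite diagonalisation of Gaussian convolution, used for lower bounds by Kim (2014) and Polyanskiy and Wu (2021).

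Section 2 describes the model and the test. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Model and Testing Procedure

### 2.1 Problem Setup

We observe
$$Y_{gij}=X_{gi}(T_{gij})+\varepsilon_{gij},\qquad g=1,2,\quad i\le n_g,\quad j\le N_{gi}.$$
All the following objects are independent, and identically distributed within each group.

- (i) $X_{gi}$ is a Gaussian element of the Sobolev space $H^m[0,1]$, for a fixed integer $m\ge1$. It has mean $\mu_g$ and covariance function $c_g$, which may be degenerate.
- (ii) $T_{gij}$ has a positive, infinitely differentiable density $\pi_g$ on $[0,1]$.
- (iii) $\varepsilon_{gij}\sim N(0,\sigma_g^2)$ with $\sigma_g>0$.
- (iv) $N_{gi}\ge1$ has a fixed distribution with finite mean.

A *law* is a choice of $(\mu_g,c_g,\pi_g,\sigma_g)_{g=1,2}$. Put $\Delta=\mu_2-\mu_1$ and $n=\min(n_1,n_2)\ge2$. For $L>1$ and $\eta\in[0,\infty]$, the null hypothesis is
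$$\mathcal P_0(L,\eta)=\bigl\{\Delta=0,\quad L^{-1}\le\pi_2/\pi_1\le L,\quad \|c_1-c_2\|_\infty\le\eta\bigr\}.$$
Homogeneous covariance corresponds to $\eta=0$. The error variances are unknown and may differ for every $\eta$.

Fix $\alpha\in(0,1)$. A possibly randomised test $\Psi$ is *valid* if $E_Q\Psi\le\alpha$ for all $Q\in\mathcal P_0(L,\eta)$.

### 2.2 A Minimum Chi-Square Test

Let $\ell=\lceil\log n\rceil$, and split $[0,1]$ into $\ell^3$ equal intervals, called windows. Let $\mathcal V$ be the span of the functions
$$1_I(t)\,1_{[j,j+1)}(y)\,y^k\qquad\text{and}\qquad 1_I(t)\,1\{y\notin[-\ell,\ell)\},$$
where $I$ is a window and $j,k$ are integers with $-\ell\le j<\ell$ and $0\le k\le2\ell$. Its dimension is $D\le7\ell^5$.

For a law $Q$, let $Q^{(g)}$ be the distribution of $(T_{g11},Y_{g11})$. Let $\hat P^{(g)}$ be the empirical distribution of $(T_{gi1},Y_{gi1})$, $i\le n_g$. Define
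$$\chi^2(Q)=\sum_{g=1}^2n_g\sup_{f\in\mathcal V\setminus\{0\}}\frac{(\hat P^{(g)}f-Q^{(g)}f)^2}{Q^{(g)}f^2},\qquad \Psi_n=1\Bigl\{\inf_{Q\in\mathcal P_0(L,\eta)}\chi^2(Q)>\frac{2D}{\alpha}\Bigr\}.$$
The infimum is upper semicontinuous in finitely many empirical moments, so it is measurable. The test uses no information about the alternative. It uses one measurement per subject, whereas our lower bounds apply to tests that use all the data.

## 3 Theoretical Properties

### 3.1 General Assumptions

Asymptotic statements refer to $n\to\infty$ with $n_1\asymp n_2$ and with $L$ fixed. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The letter $\xi$ denotes a standard normal variable independent of everything else.

Upper bounds are uniform over the following class. For $0<v_1\le v_2$ and $R\ge1$, let $\mathcal A=\mathcal A(v_1,v_2,R)$ consist of the laws with
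$$\sum_{k=0}^mE\|X_g^{(k)}\|_2^2\le R^2,\qquad R^{-1}\le\pi_g\le R,\qquad \sup_tc_g(t,t)+\sigma_g^2\le v_g,\qquad g=1,2.$$

Lower bounds hold for individual alternatives. We call a law *balanced* if $\pi_1=\pi_2\equiv1$ and $c_1=c_2$. Orderings such as $v_1\le v_2$ and $\sigma_1\le\sigma_2$ only fix the labels of the groups.

### 3.2 Basic Tools

The first lemma reduces the power of $\Psi_n$ to a deterministic question.

**Lemma 3.1.** *The test $\Psi_n$ is valid. Suppose $\ell>2/\alpha$, and put $\gamma_0=D\ell/n$. If a law $P$ has $E_P\Psi_n<1-2/\ell$, then some $Q\in\mathcal P_0(L,\eta)$ satisfies*
$$|Q^{(g)}f-P^{(g)}f|\le\gamma_0^{1/2}\bigl\{(Q^{(g)}f^2)^{1/2}+(P^{(g)}f^2)^{1/2}\bigr\},\qquad f\in\mathcal V,\ g=1,2.\tag{1}$$

The lower bounds rest on the following idea. A rapidly oscillating common mean, sampled at random times, looks like extra measurement error. Unequal designs can give this apparent error different averages in the two groups. A bounded design ratio cannot make it exactly Gaussian in both, which is why detection remains possible. An oscillating variance can remove this discrepancy completely.

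**Lemma 3.2** (Bass's embedding). *Let $\psi$ be Lipschitz with $0\le\beta_0\le\psi'\le\beta_1$ almost everywhere. There is a random pair $(U,V)$ such that $U$ has the distribution of $\psi(\xi)$, $0\le V\le\beta_1^2-\beta_0^2$, and $U+V^{1/2}\xi\sim N(EU,\beta_1^2)$.*

The next lemma turns such pairs into null laws. Hellinger distance is defined by $H^2=\int(\sqrt p-\sqrt q)^2$.

**Lemma 3.3.** *Let $P$ be balanced, $1\le L'<L$ and $\tilde\sigma_1,\tilde\sigma_2>0$. Let $J_1,J_2\subset[0,\infty)$ be compact intervals with $|x-y|\le\eta$ for $x\in J_1$, $y\in J_2$. Suppose that for each $d\in[0,\|\Delta\|_\infty]$ there are random pairs $(M_g,V_g)$, with $V_g\in J_g$, such that:*

- *(a) the distribution of $M_2$ has a density with values in $[1/L',L']$ relative to that of $M_1$;*
- *(b) $M_1+(V_1+\tilde\sigma_1^2)^{1/2}\xi\sim N(0,\sigma_1^2)$;*
- *(c) the distribution of $M_2+(V_2+\tilde\sigma_2^2)^{1/2}\xi$ is within Hellinger distance $H$ of $N(d,\sigma_2^2)$.*

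*Then every valid test satisfies $E_P\Psi\le\alpha+H(n_2EN_{21})^{1/2}$.*

### 3.3 Vanishing Heterogeneity

For $0<v_1\le v_2$ define the continuous function
$$\kappa(v_1,v_2)=v_1\,w\coth w,\qquad \cosh w=v_2/v_1,\quad w\ge0,$$
with $\kappa(v,v)=v$. Put
$$\theta_n=\Bigl\{\frac{2\log n}{\kappa(v_1,v_2)}\Bigr\}^{1/2},\qquad \rho_n(\eta;v_1,v_2)=\min_{0<\theta\le\theta_n}\Bigl(\frac{\log L}{\theta}+\frac{\eta\theta}{2}\Bigr).\tag{2}$$
The minimum is attained at $\theta_n$ when $\eta\log n\le\kappa\log L$. Otherwise it equals $(2\eta\log L)^{1/2}$.

**Theorem 3.1.** *Let the null be $\mathcal P_0(L,\eta_n)$ with $0\le\eta_n<\infty$, and fix $\epsilon\in(0,1)$.*

*(i) The power of $\Psi_n$ tends to one uniformly over the laws in $\mathcal A(v_1,v_2,R)$ with $\|\Delta\|_\infty\ge(1+\epsilon)\rho_n(\eta_n;v_1,v_2)$.*

*(ii) Suppose $\eta_n\to0$, and fix $0<\sigma_1\le\sigma_2$. Every sequence of valid tests has power at most $\alpha+o(1)$, uniformly over the balanced laws with error variances $\sigma_1^2,\sigma_2^2$ and $\|\Delta\|_\infty\le(1-\epsilon)\rho_n(\eta_n;\sigma_1^2,\sigma_2^2)$.*

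Fix $\alpha'\in(\alpha,1)$, and let $\|\cdot\|$ be the $L_2$ norm or the supremum norm. The *minimax separation* $\rho_n^*$ is the infimum of those $\rho$ for which some valid test has power at least $\alpha'$ at all laws in $\mathcal A$ with $\|\Delta\|\ge\rho$. Applying part (ii) with $X_1=0$, $X_2$ constant and $\sigma_g^2=v_g$ gives the following.

**Corollary 3.1.** *If $\eta_n\to0$, then $\rho_n^*/\rho_n(\eta_n;v_1,v_2)\to1$, and $\Psi_n$ is consistent against every fixed law with $\Delta\ne0$. In particular, under homogeneous covariance,*
$$\rho_n^*\sim\log L\,\Bigl\{\frac{\kappa(v_1,v_2)}{2\log n}\Bigr\}^{1/2}.$$

The constant does not depend on $m$, on $R$ or on the distribution of the number of measurements.

**Remark 3.1.** Only heterogeneity at fine scales is costly. Replace the bound on $\|c_1-c_2\|_\infty$ in the null by a known bound on the Hölder-$\frac12$ seminorm of $t\mapsto c_2(t,t)-c_1(t,t)$, and define $\Psi_n$ with this null. The proof of part (i) uses $\eta$ only through (B.2), which then holds with $\eta'=O\{(\log n)^{-3/2}\}$. The new null contains $\mathcal P_0(L,0)$. Its minimax separation is therefore also asymptotic to $\rho_n(0;v_1,v_2)$.

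### 3.4 Fixed Heterogeneity

Define
$$\Gamma(L)=\Bigl(L-\frac1L\Bigr)\,\phi\Bigl\{\Phi^{-1}\Bigl(\frac{L}{L+1}\Bigr)\Bigr\}.$$
This is the constant in the Gaussian formula of Dorn and Guo (2023).

**Theorem 3.2.** *Let the null be $\mathcal P_0(L,\eta)$ with $\eta\in(0,\infty]$.*

*(i) Let $P$ be balanced, with $\sigma_1\le\sigma_2$ and*
$$\|\Delta\|_\infty<\Gamma(L)\min\{\sigma_1,\ \sigma_2/L,\ \eta^{1/2}/L\}.\tag{3}$$
*Then $E_P\Psi\le\alpha$ for all $n_1,n_2$ and every valid test $\Psi$. The same holds if the right side of (3) is replaced by*
$$\min(\sigma_1,\eta^{1/2})\bigl[\Phi^{-1}\{1-1/(2L)\}-(2/\pi)^{1/2}\bigr].\tag{4}$$

*(ii) For each $\epsilon>0$, the power of $\Psi_n$ tends to one uniformly over the laws in $\mathcal A(v_1,v_2,R)$ with $\pi_1=\pi_2$ and $\|\Delta\|_\infty\ge(1+\epsilon)\Gamma(L)v_1^{1/2}$.*

**Corollary 3.2.** *Let $\eta\ge L^2v_1$ and $R>\Gamma(L)v_1^{1/2}$, and restrict $\mathcal A$ to laws with $\pi_1=\pi_2$. Then*
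$$\Gamma(L)\min(v_1^{1/2},v_2^{1/2}/L)\le\liminf\rho_n^*\le\limsup\rho_n^*\le\Gamma(L)v_1^{1/2}.$$
*If $v_2\ge L^2v_1$, then $\rho_n^*\to\Gamma(L)v_1^{1/2}$.*

**Remark 3.2.** Theorem 3.2(i) holds for every $\alpha$. Hence any test that is consistent against one of the alternatives in (3) has worst-case type I error tending to one over $\mathcal P_0(L,\eta)$. This is so however close $L$ is to one and however small $\eta>0$ is. The bound (4) is useful for large $L$, since its bracket and $\Gamma(L)$ are both asymptotic to $(2\log L)^{1/2}$.

**Remark 3.3.** Simulation setting c.1 of Zhang, Sang and Qin (2023) is balanced, with error standard deviations $0.3$ and $0.2$. Take $L=3/2$, so that $\Gamma(L)\approx0.322$. A test that is valid under unrestricted covariances has power at most $\alpha$ in that setting whenever $\|\Delta\|_\infty\le0.064$, at every sample size. If validity is required only under equal covariances, $\Psi_n$ eventually detects every fixed nonzero difference.

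## 4 Concluding Remarks

In the Gaussian model, a bounded design ratio and a common covariance suffice for uniformly valid, consistent testing, with no bound on smoothness. Without the common covariance they do not. A uniform theory for heterogeneous covariances therefore needs an additional quantitative assumption, such as the one in Remark 3.1. Even with equal covariances, polynomial rates need more than a bounded design ratio.

Three limits should be noted. First, the constants are sharp in the minimax sense. For a particular alternative with nonzero covariance, the lower bounds involve the error variances and the upper bounds involve the total variances. Second, for fixed $\eta$ we have not found the exact limit outside the case in Corollary 3.2. Third, $\Psi_n$ serves to establish what is attainable, and we make no claim about its computational cost or its power in moderate samples.

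## Appendices

Appendix A proves the lemmas of Section 3. Appendices B and C prove the two theorems, and Appendix D contains two auxiliary lemmas.

Throughout, $\lambda=(\log n)^{1/2}$, $\phi_b$ is the $N(0,b)$ density, and $S_uf(y)=Ef(y+u^{1/2}\xi)$. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$.

## A Proofs for the Lemmas in Section 3

*Proof of Lemma 3.1.* Take an orthonormal basis $f_1,\dots,f_D$ of $\mathcal V$ in $L_2(Q^{(g)})$. The $g$th term of $\chi^2(Q)$ equals $n_g\sum_k(\hat P^{(g)}f_k-Q^{(g)}f_k)^2$, whose mean under $Q$ is at most $D$. Markov's inequality gives validity.

In the same way, $\chi^2(P)\le D\ell$ with $P$-probability at least $1-2/\ell$. If $E_P\Psi_n<1-2/\ell$, this event meets the event of acceptance. At a sample in the intersection, some null law $Q$ has $\chi^2(Q)\le D\ell$. The triangle inequality gives (1). ∎

*Proof of Lemma 3.2.* Let $W$ be a Brownian motion, and put $U_t=S_{1-t}\psi(W_t)$. Itô's formula gives $dU_t=S_{1-t}\psi'(W_t)\,dW_t$. Hence $\beta_0^2\le\langle U\rangle_1\le\beta_1^2$.

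Set $U=U_1$ and $V=\beta_1^2-\langle U\rangle_1$. For real $\theta$, the local martingale $\exp(i\theta U_t+\theta^2\langle U\rangle_t/2)$ is bounded, so it is a martingale. Therefore
$$E\exp(i\theta U-\theta^2V/2)=\exp(i\theta EU-\theta^2\beta_1^2/2).$$
The left side is the characteristic function of $U+V^{1/2}\xi$. ∎

*Proof of Lemma 3.3.* Changing the signs of $M_1$ and $M_2$ extends the hypothesis to negative $d$. For fixed sample sizes, the distribution of the data is continuous in total variation under uniform changes of $\mu_2$. We may therefore take $\Delta$ to be a step function with no larger supremum norm.

**Part 1: Random null laws.** For each value $d$ of $\Delta$, define functions on $(0,1)^2$ as follows.

- $x_d$ is the quantile function of $M_1$, applied to the first coordinate.
- $V_{g,d}$ is the conditional quantile function of $V_g$ given $M_g=x_d$, applied to the second coordinate.
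- $r_d$ is the density in (a), evaluated at $x_d$.

Under the uniform distribution, $(x_d,V_{1,d})$ is distributed as $(M_1,V_1)$. Under the density $r_d$, the pair $(x_d,V_{2,d})$ is distributed as $(M_2,V_2)$.

Split $[0,1]$ into $k$ equal cells, and give the cells independent uniform labels in $(0,1)^2$. Let $s(t)$ be the label of the cell containing $t$. Given the labels, define $Q_s$ to have error variances $\tilde\sigma_g^2$ and
$$\pi_1=1,\qquad \pi_2(t)=r_{\Delta(t)}(s(t))/z_s,\qquad z_s=\int_0^1r_{\Delta(t)}(s(t))\,dt,$$
$$X_g(t)=\mu_1(t)+x_{\Delta(t)}(s(t))+Z(t)+\sum_{j=1}^k\xi_jw_{gj}(t).$$
Here $Z$ is a centred Gaussian process with the common covariance of $P$, and the $\xi_j$ are independent standard normals. The function $w_{gj}$ equals $V_{g,\Delta(t)}(s(t))^{1/2}$ on cell $j$ and zero elsewhere.

The two means agree. The covariance of the last sum is zero across cells and lies in $J_g$ within a cell, so the two covariances differ by at most $\eta$. If $L'/L\le z_s\le L/L'$, the design ratio lies in $[1/L,L]$.

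Only smoothness is missing. Convolve the step functions $\pi_2$, $x_{\Delta(\cdot)}(s(\cdot))$ and $w_{gj}$ on the circle with one smooth, nonnegative approximate identity. All the bounds are preserved, so the resulting laws are in $\mathcal P_0(L,\eta)$. Since $\tilde\sigma_g>0$, the densities of their samples converge almost everywhere to that under $Q_s$. By Scheffé's lemma,
$$E_{Q_s}\Psi\le\alpha\qquad\text{whenever }L'/L\le z_s\le L/L'.\tag{A.1}$$

**Part 2: Averaging over labels.** Let $\tilde P$ be the distribution of a sample with uniform times and
$$Y_{gij}=\mu_1(T_{gij})+Z_{gi}(T_{gij})+e_{gij}.$$
Given the times, the $e_{gij}$ are independent of each other and of the $Z_{gi}$. They have the distributions constructed in (b) and (c), with $d=\Delta(T_{gij})$.

Let $N_+$ be the total number of measurements in group 2. Let $B_k$ be the event that all observation times fall in different cells and $N_+\le N_0$. On $B_k$ the labels at the observation times are independent. Multiplying the sample density under $Q_s$ by $z_s^{N_+}$ and averaging over the labels therefore gives the density under $\tilde P$. Thus
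$$E_{\tilde P}(\Psi1_{B_k})=E_sE_{Q_s}(z_s^{N_+}\Psi1_{B_k})\le E_s\{\max(1,z_s)^{N_0}E_{Q_s}\Psi\}.$$
We have $z_s\le L$, $Ez_s=1$ and $\operatorname{Var}z_s\le L^2/k$. Let $k\to\infty$ and then $N_0\to\infty$. By (A.1), $E_{\tilde P}\Psi\le\alpha$.

The samples under $P$ and $\tilde P$ differ only through the distributions of the $e_{2ij}$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. The total variation between $P$ and $\tilde P$ is thus at most $H\,EN_+^{1/2}\le H(n_2EN_{21})^{1/2}$. ∎

## B Proof of Theorem 3.1

Parts 1–4 prove the upper bound, and Parts 5–6 prove the lower bound.

**Part 1: Localisation.** By Lemma 3.1, it suffices to consider $P\in\mathcal A$ and null laws $Q$ that satisfy (1) along a subsequence. We must show that $\|\Delta\|_\infty\ge(1+\epsilon)\rho_n$ cannot hold along it. We pass to further subsequences freely.

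Choose $t_0$ with $|\Delta(t_0)|=\|\Delta\|_\infty$, and let $I$ be its window. Fix $v_1'>v_1$ and $v_2'>\max(v_2,v_1')$. Using the parameters of $P$, set
$$u_g=v_g'-c_g(t_0,t_0)-\sigma_g^2,\qquad \tilde Y=\frac{Y+u_g^{1/2}\xi-\mu_1(t_0)}{\sqrt{v_1'}}\quad\text{in group }g.$$
Define a finite measure $\mathsf P_g$ on $\mathbb R$ by $\mathsf P_gf=|I|^{-1}E_P\{1_I(T)f(\tilde Y)\}$. Define $\mathsf Q_g$ in the same way, with the same transformation. Put
$$a=v_2'/v_1'>1,\qquad \delta=\Delta(t_0)/\sqrt{v_1'},\qquad \eta'=\eta_n/v_1'.$$

On $\mathcal A$, the means and variance functions are uniformly bounded and Hölder-$\frac12$. Since $|I|^{1/2}\le\lambda^{-3}$, the measures $\mathsf P_1$ and $\mathsf P_2$ are mixtures of the respective normal distributions
$$N\{O(\lambda^{-3}),\,1+O(\lambda^{-3})\},\qquad N\{\delta+O(\lambda^{-3}),\,a+O(\lambda^{-3})\}.\tag{B.1}$$
Their total masses $p_1,p_2$ lie in $[1/R,R]$, and $\delta=O(1)$.

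Since $Q$ is a null law, there are a function $\bar\mu$, variance functions $V_g$, measures $\nu_g$ on $I$ and a real number $v$ such that
$$\mathsf Q_g=\int N\{\bar\mu(t),V_g(t)\}\,\nu_g(dt),\qquad L^{-1}\le\frac{d\nu_2}{d\nu_1}\le L,\qquad |V_2-V_1-v|\le\eta'.\tag{B.2}$$

We claim that, for some $\gamma=n^{-1+o(1)}$ and all bounded measurable $f$,
$$|\mathsf Q_gf-\mathsf P_gf|\le(\gamma\,\mathsf P_gf^2)^{1/2}+\gamma\|f\|_\infty.\tag{B.3}$$
If $q$ and $q^2$ belong to $\mathcal V$, then (1) applied to $q^2$ gives $(Q^{(g)}q^2)^{1/2}\le(P^{(g)}q^2)^{1/2}+\gamma_0^{1/2}\|q\|_\infty$. Applying (1) to $q$ yields
$$|Q^{(g)}q-P^{(g)}q|\le2(\gamma_0P^{(g)}q^2)^{1/2}+\gamma_0\|q\|_\infty.\tag{B.4}$$
For large $n$, the event $\{T\in I,\ Y\notin[-\ell,\ell)\}$ has $P$-probability at most $\gamma_0$. By (B.4), its $Q$-probability is at most $4\gamma_0$.

Let $F(y)=E\{f(\tilde Y)\mid Y=y\}$. Differentiating the Gaussian kernel gives $\|F^{(k)}\|_\infty\le\|f\|_\infty(k!/u_g^k)^{1/2}$, and $u_g\ge v_g'-v_g>0$. For large $n$, the Taylor polynomial of degree $\ell$ therefore approximates $F$ within $\|f\|_\infty/n$ on each unit interval. Let $q$ equal these polynomials on $I\times[-\ell,\ell)$ and zero elsewhere. Then $q,q^2\in\mathcal V$. Now (B.4), the tail bounds and Jensen's inequality give (B.3) with $\gamma=C\gamma_0/|I|$.

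**Part 2: Exponential moments.** Put $\zeta=a-1-v$. We show that for some $c_0>0$, uniformly in $|x|\le c_0\lambda$,
$$\Bigl|\log\frac{p_2}{p_1}+\delta x+\frac{\zeta x^2}{2}\Bigr|\le\log L+\frac{\eta'x^2}{2}+o(1).\tag{B.5}$$

Let $y_0=2a^{1/2}\lambda$. For large $n$, (B.1) and (B.3) give
$$|\mathsf Q_gf-\mathsf P_gf|\le n^{-1/3}\|f\|_\infty,\qquad \mathsf P_g(|y|>y_0)\le n^{-1},\qquad \mathsf Q_g(|y|>y_0)\le2n^{-1/3}.$$
Let $\Omega$ be the set of $t$ for which both distributions $N\{\bar\mu(t),V_g(t)\}$ give mass at most $n^{-1/6}$ to $\{|y|>y_0\}$. Markov's inequality and (B.2) imply $\nu_g(\Omega^c)\le Cn^{-1/6}$. On $\Omega$ we have $|\bar\mu|\le y_0$ and $1-\Phi(y_0/V_g^{1/2})\le n^{-1/6}$, so $V_g\le C$.

Let $|x|\le c_0\lambda$ with $c_0\le1$. There is a constant $C_1$, independent of $c_0$, such that each of the following is $O(n^{C_1c_0})$:
$$e^{|x|y_0},\qquad \mathsf P_ge^{2xy},\qquad \sup_{t\in\Omega}\int e^{2xy}\,dN\{\bar\mu(t),V_g(t)\}.$$
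Compare $\mathsf P_g$ and $\mathsf Q_g$ on $f(y)=e^{xy}1\{|y|\le y_0\}$. Then discard $\Omega^c$, and bound the tails by Cauchy–Schwarz. This gives
$$\int_\Omega e^{x\bar\mu+x^2V_g/2}\,d\nu_g=\mathsf P_ge^{xy}+O(n^{C_1c_0-1/12}).$$
Choose $c_0<1/(12C_1)$. By (B.1), the right sides are $p_1e^{x^2/2+o(1)}$ and $p_2e^{\delta x+ax^2/2+o(1)}$, both bounded away from zero. By (B.2), the logarithm of the ratio of the left sides differs from $vx^2/2$ by at most $\log L+\eta'x^2/2$. This proves (B.5).

**Part 3: The full range of $x$.** Suppose $\eta'=O(\lambda^{-2})$. We extend (B.5) to
$$|x|\le(1-\epsilon/4)\,x_*(a),\qquad x_*(a)=\Bigl(\frac{2\log n\,\tanh w}{w}\Bigr)^{1/2},\quad \cosh w=a.\tag{B.6}$$

Taking $x=\pm c_0\lambda$ in (B.5) shows that $\delta=O(\lambda^{-1})$ and $\zeta=O(\lambda^{-2})$. Put $v_0=v-2\eta'$ and $\tilde a=1+v_0$. Then $\tilde a=a+O(\lambda^{-2})$, and $V_2-V_1-v_0\in[\eta',3\eta']$.

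Let $b=(1-\tilde a^{-2})^{1/2}$ and $f_0=\phi_b(\cdot-x)/\phi$. Lemma D.1(b), applied with $\tilde a$, gives a function $G$ with
$$\|G\|_\infty\le n^{1-c},\qquad \int G^2\,dN(0,\tilde a)\le n^{1-c},\qquad \int|S_{v_0}G-f_0|\,\phi\to0.\tag{B.7}$$
Let $F^+$ and $F^-$ be the pointwise supremum and infimum of $rS_{v_0+u}G$ over $r\in[1/L,L]$ and $u\in[\eta',3\eta']$. Since $S_{V_2}=S_{V_1}S_{V_2-V_1}$, (B.2) yields
$$\mathsf Q_1F^-\le\mathsf Q_2G\le\mathsf Q_1F^+.\tag{B.8}$$

For $u\le u'\le3u$ we have $\phi_u\le\sqrt3\,\phi_{u'}$. Hence $|F^\pm|\le\sqrt3L\,S_{v_0+3\eta'}|G|$. By Jensen's inequality, (B.7) and Lemma D.2(a), both $\mathsf P_1(F^\pm)^2$ and $\mathsf P_2G^2$ are $O(n^{1-c})$. So (B.3) lets us replace $\mathsf Q_g$ by $\mathsf P_g$ in (B.8), with error $o(1)$.

We now evaluate the three terms. Note that $a-v_0=1+\zeta+2\eta'$. Then (B.1), (B.7) and Lemma D.2 give
$$\mathsf P_2G=p_2\exp(\delta x+\zeta x^2/2+\eta'x^2)+o(1),\qquad \mathsf P_1f_0=p_1+o(1).$$
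Also, with suprema over $u\in[\eta',3\eta']$,
$$\sup_u|S_{v_0+u}G-e^{ux^2/2}f_0|\le\sqrt3\,S_{3\eta'}|S_{v_0}G-f_0|+\sup_u|S_uf_0-e^{ux^2/2}f_0|.$$
The $\mathsf P_1$-integral of the right side tends to zero, by (B.7) and Lemma D.2. Thus (B.8) becomes
$$p_1L^{-1}e^{\eta'x^2/2}-o(1)\le p_2e^{\delta x+\zeta x^2/2+\eta'x^2}\le p_1Le^{3\eta'x^2/2}+o(1).$$
Taking logarithms proves (B.5) on the range (B.6).

**Part 4: Conclusion of (i).** Use (B.5) at $x$ and at $-x$, where $x=\theta\sqrt{v_1'}$. The even terms cancel, leaving
$$\|\Delta\|_\infty\le\frac{\log L+o(1)}{\theta}+\frac{\eta_n\theta}{2}.$$
Let $\theta^*$ be the minimiser in (2).

If $\eta_n\log n\to\infty$, then $\theta^*=o(\lambda)$, and Part 2 allows $\theta=\theta^*$.

Otherwise we may assume $\eta'=O(\lambda^{-2})$. We have $x_*(a)^2=2v_1'\log n/\kappa(v_1',v_2')$. If $(v_1',v_2')$ was chosen close enough to $(v_1,v_2)$, Part 3 allows $\theta=(1-\epsilon/3)\theta^*$.

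In both cases $\|\Delta\|_\infty\le\{1+o(1)\}\rho_n/(1-\epsilon/3)$, which is eventually less than $(1+\epsilon)\rho_n$. This proves (i).

**Part 5: The lower bound, group 1.** We verify the hypotheses of Lemma 3.3, uniformly in $0\le d\le(1-\epsilon)\rho_n$. From here on, $\rho_n$ and $\theta_n$ are computed from $(\sigma_1^2,\sigma_2^2)$, and the local notation of Parts 1–4 is reset.

For $\tau<\sigma_1$, put
$$a=\sigma_2^2/\tau^2,\qquad \eta'=\eta_n/\tau^2,\qquad s=(1-\epsilon/2)\eta'/2,\qquad x_n=(1+\epsilon/2)\tau\theta_n.$$
By continuity of $\kappa$, we can fix $\tau$ so close to $\sigma_1$ that $x_n\ge(1+\epsilon/3)x_*(a)$.

For $\delta\ge0$ let $k(x)=\min(\delta,s|x|)$, and let $\psi$ be the inverse of $x\mapsto x-k(x)$. Then $(1+s)^{-1}\le\psi'\le(1-s)^{-1}$. For large $n$ this implies $1-\eta'\le\psi'^2\le1+\eta'$. Lemma 3.2 gives $(U,V)$ with
$$0\le V\le2\eta',\qquad U+V^{1/2}\xi\sim N(EU,1+\eta').$$
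Since $U-k(U)$ is standard normal, $EU=Ek(U)$, which lies in $[0,s]$ for large $n$. By continuity, we can choose $\delta\in[d/\tau,d/\tau+s]$ with $\delta-EU=d/\tau$. Both $\delta$ and $s$ tend to zero.

The density of $U$ is $q(x)=\{1-k'(x)\}\phi\{x-k(x)\}$. Hence, uniformly in $x$,
$$\log\frac{\phi(x-\delta)}{q(x)}=x(\delta-s|x|)_++o(1).\tag{B.9}$$
For $0<x\le x_n$, take $\theta=x/\{(1+\epsilon/2)\tau\}$ in (2). This gives
$$xd/\tau\le(1-\epsilon/2)\log L+(1-\epsilon)\eta'x^2/2,$$
and therefore
$$x(\delta-sx)\le(1-\epsilon/2)\log L+sx-\epsilon\eta'x^2/4\le(1-\epsilon/2)\log L+\eta'/(4\epsilon).\tag{B.10}$$
Let $\omega(y)=q(y+\delta)/\phi(y)$ be the density of $U-\delta$ relative to $N(0,1)$. By (B.9) and (B.10),
$$|\log\omega(y)|\le(1-\epsilon/2)\log L+o(1)\qquad\text{for }|y+\delta|\le x_n.\tag{B.11}$$

**Part 6: The lower bound, group 2.** Let $A$ be the conditional expectation operator of Appendix D. We construct $r>0$ with
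$$\sup_y|\log\{r(y)/\omega(y)\}|\le(1-\epsilon/2)\log L+o(1),\qquad \|Ar-1\|_a^2\le n^{-1-c}.\tag{B.12}$$

If $\delta\le sx_n$, then (B.9) shows that (B.11) holds for all $y$. We take $r=1$.

If $\delta>sx_n$, then (B.10) at $x=x_n/2$ gives $\delta=O(\lambda^{-1})$. By (B.9), $|\log\omega(y)|\le C(1+|y|/\lambda)$. Put
$$u(y)=\{\omega(y)-1\}\,1\{|y+\delta|>x_n,\ |y|\le3\lambda\}.$$
Then $\|u\|_2^2=O(\lambda)$, and $u$ vanishes on $|y|\le(1+\epsilon/4)x_*(a)$ for large $n$. Take $u_0$ from Lemma D.1(a), and define
$$r=1+u-u_0\ \text{ on }|y|\le3\lambda,\qquad r=\omega\ \text{ elsewhere}.$$
On $|y|\le3\lambda$ the function $\omega$ is bounded away from zero, and $\|u_0\|_\infty\to0$. With (B.11), this proves the first bound in (B.12). For the second, write
$$r-1=(u-u_0)+(\omega-1+u_0)1\{|y|>3\lambda\}.$$
The last term has squared norm $O(n^{-4})$ in $L_2\{N(0,1)\}$, on which $A$ is a contraction. Lemma D.1(a) controls the first term. This proves (B.12).

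Let $z=\int r\phi$, so that $|z-1|\le\|Ar-1\|_a$. Let $U'$ have density $r\phi/z$. Then $U'+(a-1)^{1/2}\xi$ has density $Ar/z$ relative to $N(0,a)$. Its squared Hellinger distance from $N(0,a)$ is at most $\|Ar/z-1\|_a^2=O(n^{-1-c})$.

Finally set
$$M_1=d+\tau(U-\delta),\quad V_1=\tau^2V,\qquad M_2=d+\tau U',\quad V_2=\eta_n,\qquad \tilde\sigma_g^2=\sigma_g^2-\tau^2-\eta_n.$$
For large $n$, the hypotheses of Lemma 3.3 hold with $J_1=[0,2\eta_n]$, $J_2=\{\eta_n\}$, $L'=L^{1-\epsilon/3}$ and $H^2=O(n^{-1-c})$. The power is therefore at most $\alpha+O(n^{-c/2})$. ∎

## C Proof of Theorem 3.2

**Part 1: The bound (3).** Choose $\tau<\min(\sigma_1,\sigma_2/L,\eta^{1/2}/L)$ and $L'<L$ with $\|\Delta\|_\infty\le\tau\Gamma(L')$. Given $d\in[0,\|\Delta\|_\infty]$, choose $K\in[1,L']$ with $\tau\Gamma(K)=d$.

Let $z=\Phi^{-1}\{K/(K+1)\}$. Let $r=1/K$ on $(-\infty,z]$ and $r=K$ on $(z,\infty)$. Then $r\phi$ is a probability density with mean $\Gamma(K)$. Let $F$ be its distribution function, and put $\psi=F^{-1}\circ\Phi$.

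The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave, symmetric about $1/2$ and zero at $0$. With $x=\psi(y)$ and $p=\Phi(x)$,
$$\psi'(y)=\frac{\mathcal I\{F(x)\}}{r(x)\,\mathcal I(p)}.$$

- If $x<z$, then $F(x)=p/K\le p\le1-p/K$. So $\mathcal I\{F(x)\}\le\mathcal I(p)$ and $\psi'\le K$.
- If $x>z$, then $1-F(x)=K(1-p)$. So $\mathcal I\{F(x)\}\le K\mathcal I(p)$ and $\psi'\le1$.

Apply Lemma 3.2 with $\beta_0=0$ and $\beta_1=L$, and set
$$M_1\sim N(0,\tau^2),\quad V_1=0,\quad \tilde\sigma_1^2=\sigma_1^2-\tau^2,\qquad M_2=\tau U,\quad V_2=\tau^2V,\quad \tilde\sigma_2^2=\sigma_2^2-L^2\tau^2.$$
Lemma 3.3 applies with $J_1=\{0\}$, $J_2=[0,L^2\tau^2]$ and $H=0$.

**Part 2: The bound (4).** For $h\ge0$, let $\psi_1(y)=\min(y_+,h)$ and $\psi_2(y)=\psi_1(y+h)$. On $(0,h)$, the ratio of the densities of $\psi_2(\xi)$ and $\psi_1(\xi)$ lies between $e^{-h^2/2}$ and $e^{h^2/2}$. At the two atoms the ratios are $K_h^{\pm1}$, where
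$$K_h=1/[2\{1-\Phi(h)\}]\ge e^{h^2/2}.$$
The difference of the means is $h-2E\psi_1(\xi)$. It is continuous in $h$, vanishes at $h=0$, and is at least $h-(2/\pi)^{1/2}$.

Take $\tau<\min(\sigma_1,\eta^{1/2})$ close to this minimum. Every required $d$ is then $\tau$ times such a difference, for some $h$ with $K_h\le L'$ and a fixed $L'<L$. Lemma 3.2, with $\beta_0=0$ and $\beta_1=1$, gives $(U_g,V_g')$ for $\psi_g$. Apply Lemma 3.3 with
$$M_g=\tau(U_g-EU_1),\qquad V_g=\tau^2V_g',\qquad \tilde\sigma_g^2=\sigma_g^2-\tau^2,\qquad J_g=[0,\tau^2],\qquad H=0.$$

**Part 3: The upper bound.** We use the localisation in Part 1 of Appendix B, without the last condition of (B.2). Now $p_1=p_2$, and we may assume $\delta\to\delta_\infty$.

Put $z=\Phi^{-1}\{L/(L+1)\}$ and $\Lambda(y)=\max(Ly,y/L)$. For $K>0$ define
$$(f_1,f_2)(y)=\begin{cases}\bigl(\Lambda(y-z),\ y-z\bigr),&|y-z|\le K,\\ (3LK,\ -3K),&|y-z|>K.\end{cases}$$
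Let $k(y)$ be $y-z$ clipped to $[-K,K]$. For all real $y$ and $s$,
$$\tfrac12\{f_2(y+s)+f_2(y-s)\}\le k(y),\qquad \Lambda\{k(y)\}\le\tfrac12\{f_1(y+s)+f_1(y-s)\}.$$
If both $y\pm s$ are within $K$ of $z$, these follow from linearity and from the convexity of $\Lambda$. Otherwise the first average is at most $-K$ and the second is at least $LK$.

Normal distributions are symmetric about their means, so (B.2) gives
$$\mathsf Q_2f_2\le\int k(\bar\mu)\,d\nu_2\le\int\Lambda\{k(\bar\mu)\}\,d\nu_1\le\mathsf Q_1f_1.$$
Use (B.1) and (B.3), and let $n\to\infty$ and then $K\to\infty$. We obtain
$$\delta_\infty\le z+E\Lambda(\xi-z)=z-\frac zL+\Bigl(L-\frac1L\Bigr)\Bigl\{\phi(z)-\frac{z}{L+1}\Bigr\}=\Gamma(L).$$
Reflection gives $\delta_\infty\ge-\Gamma(L)$. Since $v_1'$ can be arbitrarily close to $v_1$, this proves (ii). ∎

## D Auxiliary Lemmas

Let $a=\cosh w$ range over a compact subset of $(1,\infty)$, and put $b=\tanh w$. Let $U\sim N(0,1)$ and $Y=U+(a-1)^{1/2}\xi$. Define $Au(y)=E\{u(U)\mid Y=y\}$. We write $\|\cdot\|_a$ for the norm of $L_2\{N(0,a)\}$ and $\|\cdot\|_2$ for that of $L_2(\mathbb R)$. Recall that $x_*(a)^2=2b\log n/w$.

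**Lemma D.1.** *For $\epsilon\in(0,1)$ there is $c>0$ such that the following hold for large $n$, uniformly in $a$.*

*(a) If $u\in L_2(\mathbb R)$ vanishes on $|x|\le(1+\epsilon)x_*(a)$, there is $u_0$ with*
$$\|u_0\|_\infty\le n^{-c}\|u\|_2,\qquad \|A(u-u_0)\|_a^2\le n^{-1-c}\|u\|_2^2.$$

*(b) If $|x|\le(1-\epsilon)x_*(a)$, there is $G$ with*
$$\|G\|_\infty\le n^{1-c},\qquad \|G\|_a^2\le n^{1-c},\qquad \int|\phi\,S_{a-1}G-\phi_b(\cdot-x)|\le n^{-c}.$$

*Proof.* As an operator on $L_2(\mathbb R)$, $A$ has adjoint $A^*G=\phi\,S_{a-1}G$. The kernel of $A^*A$ is the joint density of two copies of $U$ that are conditionally independent given $Y$, namely
$$\frac1{2\pi b}\exp\Bigl(-\frac{x^2+x'^2-2xx'/a}{2b^2}\Bigr).$$
Let $h_k$ be the orthonormal Hermite functions, with $h_0\propto e^{-x^2/2}$. Mehler's formula states that
$$\sum_{k\ge0}e^{-w(k+1/2)}h_k(x)h_k(x')=(2\pi\sinh w)^{-1/2}\exp\Bigl\{-\frac{(x^2+x'^2)\cosh w-2xx'}{2\sinh w}\Bigr\}.$$
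Hence the orthonormal basis $e_k(x)=b^{-1/4}h_k(x/\sqrt b)$ satisfies
$$A^*Ae_k=\varsigma_ke_k,\qquad \varsigma_k=\{a/(2\pi)\}^{1/2}e^{-w(k+1/2)}.$$

We use the standard facts $\|h_k\|_\infty\le1$, $\int x^2h_k^2=k+\frac12$ and, for $\theta\ge0$,
$$\int e^{\theta x}h_k^2=e^{\theta^2/4}\sum_{j=0}^k\binom kj\frac{(\theta^2/2)^j}{j!}\le e^{\theta^2/4+\theta\sqrt{2k}}.$$
The second fact and Cauchy–Schwarz give $\|e_k\|_1\le C(k+1)^{1/2}$. The third gives
$$\int_{|y|>x}e_k^2\le2\exp\{-(x/\sqrt b-\sqrt{2k})^2\},\qquad x\ge\sqrt{2bk}.\tag{D.1}$$

(a) Let $K=\lfloor(1+\epsilon)\log n/w\rfloor$, and let $u_0$ be the projection of $u$ onto $e_0,\dots,e_K$. By (D.1), $|\langle u,e_k\rangle|\le Cn^{-c}\|u\|_2$ for $k\le K$. Summing these $O(\log n)$ terms bounds $\|u_0\|_\infty$. Moreover,
$$\|A(u-u_0)\|_a^2\le\varsigma_{K+1}\|u\|_2^2\le Cn^{-1-\epsilon}\|u\|_2^2.$$

(b) The generating function of the Hermite polynomials gives $\phi_b(\cdot-x)=\sum_kq_ke_k$, where
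$$q_k^2=\|\phi_b\|_2^2\,e^{-\beta}\beta^k/k!,\qquad \beta=x^2/(2b).$$
Let $K=\lfloor(1-\epsilon)\log n/w\rfloor$ and $G_0=\sum_{k\le K}q_k\varsigma_k^{-1}Ae_k$. Then $A^*G_0=\sum_{k\le K}q_ke_k$ and $\|G_0\|_a^2\le Cn^{1-\epsilon}$.

For $k>K$ we have $\beta\le(1-\epsilon)k$, so $q_k^2\le Ce^{-\beta}(e\beta/k)^k\le Ce^{-ck}$. Thus $\sum_{k>K}|q_k|\,\|e_k\|_1=O(n^{-c})$.

Let $G$ be $G_0$ clipped at $\pm n^{1-\epsilon/2}$. Then
$$\|A^*(G-G_0)\|_1\le E|G-G_0|(Y)\le n^{\epsilon/2-1}\|G_0\|_a^2=O(n^{-\epsilon/2}).$$
Decreasing $c$ gives all three bounds. ∎

**Lemma D.2.** *Let $e=O(\lambda^{-1})$ and $e'=O(\lambda^{-2})$ be real sequences.*

*(a) If $0\le F\le n^{O(1)}$ and $s$ ranges over a compact subset of $(0,\infty)$, then*
$$\int F\,dN(e,s+e')\le C\int F\,dN(0,s)+o(1).$$

*(b) Let $x=O(\lambda)$, let $b$ range over a compact subset of $(0,1)$, and put $f_0=\phi_b(\cdot-x)/\phi$. Then $\|f_0\|_\infty\le n^{O(1)}$ and*
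$$\int f_0\,dN(e,1+e')=\exp(ex+e'x^2/2)+o(1).$$
*For every fixed $C$,*
$$\int\sup_{0\le u\le C\lambda^{-2}}|S_uf_0-\exp(ux^2/2)f_0|\,\phi\to0.$$

*Proof.* (a) Choose $K$ so large that $\{|y|>K\lambda\}$ contributes $o(1)$. On the complement, the ratio of the two normal densities is bounded.

(b) The function $\log f_0$ is a quadratic with second derivative $-\beta$, where $\beta=1/b-1$ is bounded away from zero. Its maximum is $O(1+x^2)$, which gives the first claim.

Both integrals are expectations over $y=x+z$ with $z\sim N(0,b)$. The relevant integrands are
$$\frac{\phi_{1+e'}(y-e)}{\phi(y)}\qquad\text{and}\qquad\frac{S_uf_0(y)}{f_0(y)}=(1+\beta u)^{-1/2}\exp\Bigl\{\frac{u(x-\beta z)^2}{2(1+\beta u)}\Bigr\}.$$
For fixed $z$, they differ by $o(1)$ from $\exp(ex+e'x^2/2)$ and $\exp(ux^2/2)$ respectively, uniformly in $u$. Both are bounded by $C\exp(Cz^2/\lambda^2)$. Dominated convergence completes the proof. ∎
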